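# Metric $k$-Median Clustering in Adaptive Streams: Four Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-pass metric $k$-median when the distances of each new point are chosen by an adversary who sees the algorithm's memory. We consider four tasks, each solvable with ratio $2+\epsilon$ on a stream fixed in advance, and determine the optimal ratio of each on adaptive streams. The ratio remains $2$ for a bicriterion solution with cluster weights. It becomes $(3+\sqrt5)/2$ for a candidate set, $4$ for a bicriterion solution that reports a bound on its own connection cost, and $94/13$ for an estimate of the optimal cost. A single algorithm storing $O(\epsilon^{-6}k\log^4 n)$ points comes within $\epsilon$ of all four, and no algorithm storing $o(\sqrt n)$ points improves on any of them.

The same algorithm maintains $k$ centers with approximation ratio $6+\epsilon$, or $10+\epsilon$ in polynomial time. The previous guarantee for adaptive streams in general metrics was $O(\log\Delta/\log\log\Delta)$, where $\Delta$ is the aspect ratio.

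*Keywords:* Streaming algorithms, $k$-median, adaptive adversaries

## 1. Introduction

In the streaming metric $k$-median problem, points $p_1,\dots,p_n$ of a metric space $(\mathcal X,d)$ arrive one at a time. We may store only a few of them, and we seek $k$ centers $C\subseteq\mathcal X$ for which $\sum_t d(p_t,C)$ is small. Following earlier work [1, 2], Braverman, Lang, Levin and Rudoy [3] showed how to maintain $O(\epsilon^{-3}k\log n)$ weighted points to which the stream can be transported at $2+\epsilon$ times the optimal cost, and proved that sublinear space cannot beat $2$. They also introduced *candidate sets*, which are small samples containing $k$ good centers, and constructed them with ratio $2+\epsilon$.

These guarantees assume that the stream is fixed before any coins are tossed. A summary that is maintained over time may be observed, however, and later data may depend on it [4, 5]. Two kinds of algorithms are known for such adaptive streams. Those based on coresets achieve ratio $1+\epsilon$ in Euclidean space [6, 7]. They need a summary that is accurate for centers that have not yet appeared, and in a general metric space the size of such a coreset grows with $\log|\mathcal X|$ [8]. Those based on Meyerson's online facility location algorithm [9] work in every metric space. Cohen, Gribelyuk, Manurangsi and Stemmer [10] recently used this approach to obtain an $O(\log\Delta/\log\log\Delta)$-approximation in $O(k\log^3n/\log\log n)$ space.

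In the algorithms of [3], the constant $2$ always has the same source: a sampled point is as close to its optimal center as a typical member of its cluster. An adversary who sees the sample can make this false. It is therefore natural to ask which of the guarantees survive, and what replaces the others.

## 2. Our Contribution

The table lists four objects maintained in [3]. The last two correspond to the quantities $q$ and $f$ that drive its phase manager. Here Connect denotes transportation cost.

| Task with ratio $\lambda$ | Best $\lambda$ on adaptive streams | Lower bound holds for space |
|---|---|---|
| Weighted set $U$ with $\mathrm{Connect}(\text{stream},U)\le\lambda\,\mathrm{OPT}$ | $2$ | $o(n)$, by [3] |
| Candidate set containing $k$ centers of cost at most $\lambda\,\mathrm{OPT}$ | $(3+\sqrt5)/2\approx2.618$ | $o(n)$ |
| Weighted set $Q$ and number $q$ with $\mathrm{Connect}(\text{stream},Q)\le q\le\lambda\,\mathrm{OPT}$ | $4$ | $o(\sqrt n)$ |
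| Number $f$ with $\mathrm{OPT}\le f\le\lambda\,\mathrm{OPT}$ | $94/13\approx7.231$ | $o(\sqrt n)$ |

The upper bounds are Theorems 7 and 10, and the new lower bounds are Theorems 9 and 12. On a fixed stream, the methods of [3] give ratio $2+\epsilon$ in every row, the last by evaluating a candidate set on a coreset. The gap between the second and fourth rows thus shows that accurate coresets cannot be maintained on adaptive streams in $o(\sqrt n)$ space. For the task of reporting exactly $k$ centers with high probability, we show that the best ratio lies between $4$ and $6$, but we do not determine it.

One asymmetry explains all of these constants. Consider a cluster whose points lie at distance $1$ from its center. When a point is sampled, its distances to earlier points are already fixed, and they are at most $2$. The adversary can still place the center at distance $3$ from the sample, and all later points at distance $4$. Facility location serves each point by an *earlier* sample, so it pays $4$. To retain the ratio $2$, we must in effect serve each point by a *later* sample, along a distance that the algorithm never sees. We prove that such a transport exists by duality.

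Martingale bounds combined with a union bound are the standard way to analyze sampling under adaptivity [4, 11]. Our union bounds range over short lists of positions in the stream, in the spirit of sample compression [12], and so they do not depend on $|\mathcal X|$. We also use the ring argument of [9], the cheap prefix and the good and decent points of [3], and the sampling of cost differences within rings from [13, 14]. Concentration of dual solutions is used for offline capacitated coresets in [15]. Our lower bounds push away the points that an algorithm relies on, as do the query lower bounds of [16, 17]. The adversaries in those works may postpone choosing a distance until it is queried, whereas ours must commit when the point arrives.

## 3. Bicriterion Solutions on Adaptive Streams

The algorithm has three layers. The first supplies guesses for the optimal cost, the second runs facility location for each guess, and the third corrects the weights using a further sample.

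### 3.1. Definitions and Notation

At step $t$, the adversary, knowing all coins tossed so far, adds a point $p_t$ to $\mathcal X$ and fixes its distances to all existing points, subject to the triangle inequality. Distance zero is allowed. The algorithm holds a set $M_{t-1}$ of at most $S$ earlier stream points and learns their distances to $p_t$. It then tosses fresh coins and chooses $M_t\subseteq M_{t-1}\cup\{p_t\}$. Any point that it reports must be stored.

As in [3, Section 3], centers range over $\mathcal X$, so the adversary may also add points that it never sends. Our lower bounds limit only $S$. Our algorithm also stores only $O(S)$ numbers.

Write $[1,N]$ for the first $N$ points and $\nu(A,C)=\sum_{p\in A}d(p,C)$, counting weights if $A$ has them. Let $\mathrm{OPT}_N$ be the minimum of $\nu([1,N],C)$ over $C\subseteq\mathcal X$ with $|C|\le k$. For sets $A,B$ with nonnegative real weights of equal total, $\mathrm{Connect}(A,B)$ is the least cost of transporting $A$ to $B$. By Kantorovich–Rubinstein duality, it is the largest difference between the weighted sums of a 1-Lipschitz function over $B$ and over $A$. In particular,
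$$\nu(A,C)\le\mathrm{Connect}(A,B)+\nu(B,C).\tag{1}$$

We assume that $n$ is known and sufficiently large, that $\epsilon$ is sufficiently small, and that $1/\epsilon$ is an integer. We also assume $\epsilon\ge1/n$, since otherwise we may store the whole stream. Constants in $O(\cdot)$ are absolute.

We use Freedman's inequality [18]. If a martingale starts at $0$ and has increments bounded by $b$, then the probability that it ever has absolute value at least $x$ while its total conditional variance is at most $v$ is at most $2\exp(-x^2/(2v+2bx))$.

**Observation 1.** *Suppose coins are tossed with adaptively chosen probabilities $\pi_t$. With probability at least $1-n^{-10}$, for every $N$, the first $N$ tosses give at most $2\sum_{t\le N}\pi_t+10\ln n$ heads.*

*Proof.* The process $\exp(\text{heads}-2\sum_t\pi_t)$ is a nonnegative supermartingale, so the maximal inequality applies. □

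### 3.2. Phase Manager

The first layer is a crude deterministic version of incremental $k$-center clustering [19]. It keeps a weighted set $H$ and a number $R$, initially $0$. Each arriving point joins $H$ with weight $1$. If $H$ then has $k+1$ points, we merge one point of a closest pair into the other, and replace $R$ by their distance if that is larger. Let $H_N,R_N$ be the state after step $N$.

**Observation 2.** $R_N\le\mathrm{OPT}_N\le\mathrm{Connect}([1,N],H_N)\le n^2R_N$.

*Proof.* If $R_N>0$, then some $k+1$ points are pairwise at least $R_N$ apart, and two of them share a center. The middle inequality holds because $|H_N|\le k$. Finally, each of at most $n$ merges moves weight at most $n$ by at most $R_N$. □

Call $V\in\{2^i:i\in\mathbb Z\}$ *live* at time $N$ if $R_N\le V\le n^3R_N$. There are $O(\log n)$ live values at any time, and at most $n^2$ values are ever live. When $V$ becomes live, say at time $t_0$, we start an *instance* of Algorithm 1, and we keep it while $V$ remains live. Its input is $H_{t_0-1}$, written as $t_0-1$ points of unit weight, followed by $p_{t_0},p_{t_0+1},\dots$. Since $n^3R_{t_0-1}<V$, Observation 2 gives
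$$\mathrm{Connect}([1,N],\text{ input of the instance})\le\epsilon V.\tag{2}$$

An instance uses the parameters
$$\eta=\frac V{n^2},\qquad\kappa=\frac{\epsilon^4V}{k\ln^2n},\qquad m=\frac{c_0V}\kappa,\qquad\kappa'=\frac{\epsilon^2V}{c_1m\ln n},$$
where $c_0$ is a large constant and $c_1$ is large in terms of $c_0$. Note that $n\eta\le\epsilon V$. Let $\Gamma$ be the set of multiples of $\eta$ in $[0,n^3V]$.

---

**Algorithm 1.** Update of the instance with guess $V$ on its $t$-th input point $p_t$. Initially $\Phi_0=\emptyset$, and $d(p,\emptyset)=\infty$.

1. With probability $\pi_t=\min\{1,d(p_t,\Phi_{t-1})/\kappa\}$, open a facility at $p_t$. Let $\Phi_t$ be the resulting set of facilities.
2. Let $a_t$ be a nearest facility in $\Phi_t$, with $a_t=p_t$ if $p_t$ was opened. Set $\delta_t=d(p_t,a_t)$.
3. Let $s_t$ be the least of $\eta,2\eta,4\eta,\dots$ that is at least $\delta_t$. Increment the counter of the *group* $(a_t,s_t)$.
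4. Using a new coin, *sample* $p_t$ with probability $\sigma_t=\min\{1,s_t/\kappa'\}$. Samples and facilities are stored with their groups and arrival times.
5. Abandon the instance if $\sum_{i\le t}\delta_i>c_0V$, or $|\Phi_t|>m$, or there are more than $5c_0V/\kappa'$ samples.

---

In Sections 3.3, 3.4, 4.1 and 4.2 we analyze one instance, conditioned on the history at its start. There $p_t$ and $[1,N]$ refer to its input, and we imagine that it keeps running even if abandoned.

A *reference solution* at time $N$ is a set $C$ of at most $k$ points, in any metric space containing the input, whose cost $\nu(C):=\nu([1,N],C)$ is at most $2n^2V$. We write $c(t)$ for a center nearest to $p_t$ and set $r_t=d(p_t,c(t))$. None of our probabilistic events mentions $C$, so $C$ may depend on all of the coins.

### 3.3. Facility Manager

Lines 1 and 2 are Meyerson's algorithm. Its usual analysis waits for a facility to open in each ring around an optimal center. On an adaptive stream, membership in such a ring is not determined when the coin is tossed. We use conditions that are.

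A *test of length $b\ge1$* consists of a time $t_0$ and pairs $(w_i,h_i)$ for $1\le i\le b$, with $w_i\le t_0$ and $h_i\in\Gamma$. The point $p_t$ *passes* if $t\ge t_0$ and $d(p_t,p_{w_i})\le h_i$ for all $i$. The points $p_{w_i}$ need not be stored.

**Lemma 3.** *With probability at least $1-n^{-10}$, the following holds for every $b$, every test of length $b$ and every time $\tau$. Either some passing point of $[1,\tau]$ is opened, or the passing points of $[1,\tau]$ satisfy $\sum\delta_t\le20b\kappa\ln n$.*

*Proof.* Fix a test. Let $Y_\tau=0$ if a passing point of $[1,\tau]$ is opened, and otherwise let $Y_\tau=\exp(\sum\pi_t)$, summing over the passing points of $[1,\tau]$. Whether $p_t$ passes is determined before its coin is tossed, and $e^\pi(1-\pi)\le1$. Hence $Y$ is a supermartingale, and $\Pr[Y_\tau>n^{20b}]\le n^{-20b}$. A point that is not opened has $\delta_t=\kappa\pi_t$. There are at most $n^2(n|\Gamma|)^b\le n^{9b}$ choices of the test and $\tau$, and $\sum_{b\ge1}n^{-11b}\le n^{-10}$. □

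**Lemma 4.** *On the event of Lemma 3, every reference solution $C$ at any time $N$ satisfies*
$$\sum_{t\le N}\delta_t\le\kappa\sum_{t\le N}\pi_t\le(4+3\epsilon)\nu(C)+O(\epsilon V).$$
*Moreover, $d(c(t),\Phi_t)\le3(1+\epsilon)r_t+e_t$ for numbers $e_t\in[0,V]$ with $\sum_{t\le N}e_t=O(\epsilon V)$.*

*Proof.* Place $p_t$ in the ring $(c(t),\rho)$, where $\rho$ is the least number $(1+\epsilon)^i\eta$, $i\ge0$, that is at least $r_t$. Then $\rho\le(1+\epsilon)r_t+\eta$, and there are $O(\epsilon^{-1}k\log n)$ rings.

Fix a ring $(c,\rho)$ with first member $p_w$. Consider the test with $t_0=w$ and the single pair $(w,h)$, where $h$ is $2\rho$ rounded up to $\Gamma$. Every member of the ring passes. Let $t^*$ be the first time that a passing point is opened, with $t^*=\infty$ if there is none. That facility is within $3\rho+\eta$ of $c$.

Members with $t\ge t^*$ therefore satisfy the second claim with $e_t=4\eta$, and those with $t>t^*$ have $\kappa\pi_t\le(4+3\epsilon)r_t+4\eta$. Members with $t<t^*$ satisfy the second claim with $e_t=\delta_t=\kappa\pi_t$, and by Lemma 3 these numbers sum to at most $20\kappa\ln n$. The time $t^*$ itself contributes at most $\kappa$ to $\kappa\sum\pi_t$.

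Over all rings, the additive terms total $4n\eta+O(\epsilon^{-1}k\kappa\log^2n)=O(\epsilon V)$. Finally, $\delta_t\le\kappa\pi_t$ for every $t$. □

### 3.4. Weight Manager

Fix a time $N$. Let $Q$ be the set $\Phi_N$, with each facility $a$ weighted by the number of $t\le N$ for which $a_t=a$. We obtain $U$ from $Q$ by moving weight from the facilities to the samples.

Let $\chi_t$ indicate that $p_t$ was sampled. If a group $B$ has $n_B$ members and $n'_B$ samples, then each of its samples $p_t$ receives weight
$$u_t=\min\{1/\sigma_t,\ n_B/n'_B\}$$
from $a_t$. Set $u_t=0$ for the other points. No group takes more than $n_B$ from its facility, so all weights remain nonnegative. Let $\omega_t$ be the final weight of $p_t$ in $U$.

The set $U$ need not estimate sums of Lipschitz functions accurately, since the value of such a function at $p_t$ may be chosen after the coin. We therefore work with an upper bound that looks only backward in time. For a 1-Lipschitz function $g$ on $[1,N]$ and a set $W\subseteq[1,N]$ of *witnesses*, define
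$$g^W_t=\min\{g(p_w)+d(p_w,p_t):p_w\in W,\ w\le t\}.$$
Then $g^W_t\ge g(p_t)$, with equality for $p_t\in W$, and enlarging $W$ can only decrease $g_t^W$.

**Lemma 5.** *With probability at least $1-n^{-10}$, the following holds at every time $N$ at which the instance has not been abandoned. For every 1-Lipschitz $g:[1,N]\to[0,n^3V]$ and every $W\supseteq\Phi_N$ with $|W|\le2m$,*
$$\Big|\sum_{t\le N}\omega_tg^W_t-\sum_{t\le N}g^W_t\Big|\le4\epsilon V.$$

*Proof.* Consider any rule that determines a number $y_t\in[-s_t,s_t]$ before the coin on Line 4 is tossed. The martingale $\sum_ty_t(\chi_t/\sigma_t-1)$ has zero increment when $\sigma_t=1$. Otherwise its increment is bounded by $\kappa'$ and has conditional variance at most $\kappa's_t$. Until the instance is abandoned, $\sum s_t\le2\sum\delta_t+n\eta\le(2c_0+1)V$. By Freedman's inequality,
$$\Big|\sum_{t\le N}y_t(\chi_t/\sigma_t-1)\Big|\le\epsilon V\tag{3}$$
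at all such times, except with probability $2\exp(-\Omega(c_1m\ln n/c_0))$. We apply this to two families of rules.

1. Fix a set of groups, naming each by its scale and by the rank of its facility among the first $m$ opened. Let $y_t=s_t$ if $p_t$ lies in one of these groups, and $y_t=0$ otherwise.
2. Fix a set $I$ of at most $2m$ times and a value $h_w\in\Gamma$ for each $w\in I$. If $a_t$ arrived at a time $i\in I$, let $y_t$ be $\min_{w\in I,\,w\le t}(h_w+d(p_w,p_t))-h_i$, truncated to $[-\delta_t,\delta_t]$. Otherwise let $y_t=0$.

There are $O(\log n)$ scales, so each family has $\exp(O(m\log n))$ members. For large $c_1$, (3) holds for all of them with the required probability.

Applying the first family to the groups whose samples have $1/\sigma_t>n_B/n'_B$ gives
$$\sum_ts_t\,|\chi_t/\sigma_t-u_t|\le\epsilon V.\tag{4}$$

Now take $g$ and $W$, and put $y'_t=g^W_t-g(a_t)$. Since $a_t\in W$, we have $|y'_t|\le\delta_t$, and the difference that we must bound equals $\sum_t(u_t-1)y'_t$. Take the rule of the second family in which $I$ consists of the arrival times of $W$ and $h_w$ is $g(p_w)$ rounded down to $\Gamma$. It satisfies $|y_t-y'_t|\le\eta$. Replacing $y'$ by $y$ changes the sum by at most $2n\eta\le2\epsilon V$, and (4) and (3) bound what remains by $2\epsilon V$. □

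The next lemma is the source of the ratio $2$. It holds for every order of arrival.

**Lemma 6.** *For every reference solution and every 1-Lipschitz $g$ on $[1,N]$, there is a set $W_g$ of $O(\epsilon^{-1}k\log n)\le m$ witnesses such that, for all $t\le N$,*
$$g^{W_g}_t\le g(p_t)+(2+2\epsilon)r_t+\eta.$$

*Proof.* Extend $g$ to a 1-Lipschitz function on $[1,N]\cup C$, and let $x_t=g(p_t)+r_t-g(c(t))$. Then $0\le x_t\le2r_t$. If $c(w)=c(t)$, then
$$g(p_w)+d(p_w,p_t)\le g(p_w)+r_w+r_t=g(p_t)+2r_t+x_w-x_t.$$
Classify the points by $c(t)$ and by the least number $(1+\epsilon)^i\eta$, $i\ge0$, that is at least $x_t$. Let $W_g$ contain the first point of each class. If $p_w$ is the first point in the class of $p_t$, then $w\le t$ and $x_w-x_t\le\epsilon x_t+\eta\le2\epsilon r_t+\eta$. □

### 3.5. Combining the Layers

If $R_N=0$, then $H_N$ represents the stream exactly and solves all of our tasks. Otherwise we answer from the *reporting instance*, which has the smallest live $V$ among those not abandoned. We report its sets $U$ and $Q$ and the number $q=\sum_{t\le N}\delta_t+\epsilon V$.

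**Theorem 7.** *The algorithm uses $O(\epsilon^{-6}k\log^4n)$ space. Against any adversary, with probability at least $1-1/n$, at every time $N$,*
$$\mathrm{Connect}([1,N],U)\le(2+\epsilon)\mathrm{OPT}_N\quad\text{and}\quad\mathrm{Connect}([1,N],Q)\le q\le(4+\epsilon)\mathrm{OPT}_N.$$

*Proof.* By Line 5, each of the $O(\log n)$ live instances stores $O(\epsilon^{-2}m\log n)$ points and counters, which gives the space bound. By a union bound, we may assume that Lemmas 3 and 5 hold for every instance, as does Observation 1 for both of its coin sequences.

Let $C$ be optimal at time $N$. By (1) and (2), its cost on the input of any live instance is $\nu(C)\le\mathrm{OPT}_N+\epsilon V$. By Observation 2, it is a reference solution.

The power of two in $[\mathrm{OPT}_N,2\,\mathrm{OPT}_N)$ is live, and its instance has $\nu(C)\le2V$. Lemma 4 and Observation 1 show that, for large $c_0$, its three quantities on Line 5 are within their limits at time $N$. These quantities never decrease, so this instance has not been abandoned. Hence the reporting instance exists and has $V<2\,\mathrm{OPT}_N$. By (2), and after rescaling $\epsilon$, a ratio of $\lambda+\epsilon$ therefore follows from a bound of the form
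$$(\lambda+O(\epsilon))\,\nu(C)+O(\epsilon V)\tag{5}$$
on the input of the reporting instance. For $Q$ and $q$, this is Lemma 4.

For $U$, duality requires us to bound
$$\sum_t\omega_tg(p_t)-\sum_tg(p_t)=\sum_t(u_t-1)\big(g(p_t)-g(a_t)\big)$$
for every 1-Lipschitz $g$. Sort the values of $g$ and shrink to $V$ every gap longer than $V$ between consecutive values. The function remains 1-Lipschitz. The right side is unchanged, since $\delta_t\le\kappa\le V$. After a translation, we may thus assume that $g$ has values in $[0,nV]$. With $W=W_g\cup\Phi_N$, Lemmas 5 and 6 give
$$\sum_t\omega_tg(p_t)\le\sum_t\omega_tg^W_t\le\sum_tg^W_t+4\epsilon V\le\sum_tg(p_t)+(2+2\epsilon)\nu(C)+5\epsilon V.\qquad\square$$

The set $Q$ does not require the sample. With constant $\epsilon$, it can be maintained in $O(k\log^3n)$ space, and clustering it offline as in [1] already gives an $O(1)$-approximation.

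### 3.6. Lower Bound

The ratio for $U$ is optimal by [3, Theorem 12], which rules out bicriterion ratios below $2$ in $o(n)$ space even on fixed streams. All of our other lower bounds use the following construction.

We describe it for $k=1$. For any other fixed $k$, begin the stream with $k-1$ points at distance $n^2$ from all other points. A solution of cost $O(n)$ must spend a center on each of them. By increasing $S$ by one, we may assume that the algorithm never discards $p_1$.

Fix a length $N$, a lag $L$, and a Lipschitz *profile* $r:[0,1]\to[1,9]$ with mean $\bar r$. Put $r_i=r(i/N)$ and $\underline r_i=\min\{r_h:h\le\min(i+L,N)\}$. Given any set of *marked* indices, define, for $i<j$,
$$d(p_i,p_j)=r_i+r_j+\begin{cases}2\underline r_i&\text{if $i$ is marked and }j>i+L,\\0&\text{otherwise.}\end{cases}\tag{6}$$
We include a center $c=p_\infty$ with $r_\infty=0$.

**Observation 8.** *Equation (6) defines a metric for every set of marked indices.*

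*Proof.* Compare $d(p_i,p_j)$, where $i<j$, with the path through $p_h$. Only the extra term $2\underline r_i$ needs attention. If $h\le i+L$, then the path contains $2r_h\ge2\underline r_i$. Otherwise $d(p_i,p_h)$ contains the same extra term. □

Let $\bar d$ be the metric in which every index is marked. We define two adversaries.

The *near adversary* uses (6) and marks $i$ if $p_i\in M_{\min(i+L,N)}$. Each mark is known by the time it is needed. After step $N$, it adds $c$ to $\mathcal X$. A marked point is stored for $L$ steps or at the end, so at most $2SN/L$ points are marked. If $S=o(L)$, then
$$\nu([1,N],\{c\})=(\bar r+o(1))N.\tag{7}$$

The *far adversary* joins each $p_j$ to the points of $M_{j-1}$ by edges with lengths given by $\bar d$. It uses the shortest-path metric $d^*$ of this graph and adds no other points. We have $d^*\ge\bar d$, with equality on edges. The neighbors of a new point form a clique, so its arrival does not change earlier distances.

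Under either adversary, every distance that the algorithm sees agrees with $\bar d$. With the same coins, it therefore stores the same points and gives the same answers against both.

**Theorem 9.** *Fix $k$ and $\epsilon>0$, and let $S=o(\sqrt n)$. For large $n$, no algorithm reports $Q$ and $q$ satisfying $\mathrm{Connect}([1,n],Q)\le q\le(4-\epsilon)\mathrm{OPT}_n$ with probability greater than $1/2$ against every adversary.*

*Proof.* Take $N=n$, $L=\lceil\sqrt n\rceil$ and $r\equiv1$. Against the far adversary, all but $S(2L+1)=o(n)$ points are at distance at least $4$ from $M_n$, so a correct $q$ is at least $(4-o(1))n$. Against the near adversary, $\mathrm{OPT}_n\le(1+o(1))n$ by (7). Every outcome of the coins thus fails against one of the two. □

The space hypothesis cannot be relaxed. Cutting the stream into pieces of length $\sqrt{nk}$ and clustering each optimally with its own points, as in [1], deterministically gives $q\le2\,\mathrm{OPT}_n$ in $O(\sqrt{nk})$ space.

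## 4. Candidate Sets and Cost Estimates

We now require a single point to serve an entire cluster. A late sample is better placed than an early one, because fewer points arrive after it. However, the late points of a cluster may be the ones farthest from its center. Balancing these two effects produces the golden ratio $\varphi=(1+\sqrt5)/2$.

**Theorem 10.** *Against any adversary, with probability at least $1-1/n$, the algorithm of Theorem 7 has the following properties at every time $N$.*

*(i) The facilities of the reporting instance form a candidate set with ratio $1+\varphi+\epsilon=(3+\sqrt5)/2+\epsilon$.*

*(ii) From its memory one can compute a set $Z$ of at most $k$ stored points and a number $f$ with $\nu([1,N],Z)\le f\le(94/13+\epsilon)\mathrm{OPT}_N$.*

*(iii) For any constant $\gamma\ge1$, a $\gamma$-approximate solution $Z$ to the $k$-median problem with clients $U$ and possible centers $\Phi_N$ satisfies $\nu([1,N],Z)\le(2+4\gamma+\epsilon)\mathrm{OPT}_N$.*

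In (iii), exhaustive search gives ratio $6+\epsilon$. The polynomial-time $(2+\epsilon)$-approximation of [20] gives $10+\epsilon$. The computation in (ii) uses exhaustive search over the facilities.

### 4.1. Finding a Decent Facility

Assume the event of Lemma 3. Fix a reference solution and one of its nonempty clusters $A$, with center $c$. For $u\in(0,1]$, let $x(u)$ be the $\lceil u|A|\rceil$-th point of $A$ in order of arrival. Let $r(u)=d(x(u),c)$ and $\bar r=\int_0^1r$, so that $A$ has cost $|A|\bar r$.

For $1\le j\le1/\epsilon$, *block $j$* is the interval $I_j=((j-1)\epsilon,j\epsilon]$. Let $\rho_j$ be the least $\rho$ such that $\{u\in I_j:r(u)\le\rho\}$ has measure at least $\epsilon^2$. The points $x(u)$ with $u\in I_j$ and $r(u)\le\rho_j$ are *good* for block $j$. There are at least $\epsilon^2|A|$ of them, and
$$\int_{I_j}r\ \ge\ \epsilon(1-\epsilon)\rho_j.\tag{8}$$
Set $\xi=60\epsilon V/(k|A|)+\eta$. The sum of $|A|\xi$ over all clusters is $O(\epsilon V)$.

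**Lemma 11.** *Let $i\le j$ be blocks. Let $v$ be a step function on $(0,1]$ such that $v(u)$ is an input point arriving no later than $x(u)$, with $d(v(u),c)\le10n^2V$. Then some facility $z$, opened no later than $x(j\epsilon)$ arrives, satisfies*
$$d(z,c)\le\rho_j+2\rho_i+\xi,\tag{9}$$
$$\int_0^{j\epsilon}d(v(u),z)\,du\le\int_0^{j\epsilon}d(v(u),c)\,du+j\epsilon(\rho_j+\xi)+4\epsilon\rho_i.\tag{10}$$

*Proof.* Let $p_w$ and $p_{t_0}$ be the first good points of blocks $i$ and $j$, so that $w\le t_0$. Let $p_\tau=x(j\epsilon)$. Consider the following conditions on a point $p$, with their right sides rounded up to $\Gamma$:
$$(*)\quad d(p,p_w)\le\rho_j+\rho_i,\qquad\qquad(*_u)\quad d(p,v(u))\le\rho_j+d(v(u),c).$$
Here $u$ ranges over $(0,(j-1)\epsilon]$, so each $v(u)$ arrives by time $t_0$. Every good point of block $j$ satisfies all of these conditions.

Let $P$ be the set of points $p_t$ with $t_0\le t\le\tau$ that satisfy $(*)$ and have $\delta_t\le\xi-\eta$. We claim that some member of $P$ violates $(*_u)$ only on a set of measure at most $\epsilon$.

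Suppose not. Draw $\lceil\epsilon^{-1}\ln n\rceil$ independent uniform values $u\in(0,1]$, discarding those above $(j-1)\epsilon$. A given member of $P$ satisfies all the drawn conditions with probability less than $1/n$. Hence, for some draw, every member of $P$ violates one of them.

Together with $(*)$ and the time $t_0$, these conditions form a test of length at most $3\epsilon^{-1}\ln n$. At least $\epsilon^2|A|$ points of $[1,\tau]$ pass it. By Lemma 3, some passing point of $[1,\tau]$ is either opened, so that $\delta_t=0$, or has
$$\delta_t\le\frac{60\epsilon^{-1}\kappa\ln^2n}{\epsilon^2|A|}=\xi-\eta.$$
This point belongs to $P$ and passes the test, a contradiction.

Take $p_t$ as in the claim and let $z=a_t$. Condition $(*)$ gives (9). Whenever $p_t$ satisfies $(*_u)$, we have $d(v(u),z)\le d(v(u),c)+\rho_j+\xi$. The remaining $u\le j\epsilon$ have measure at most $2\epsilon$, and for them (9) gives the same bound plus $2\rho_i$. Integrating proves (10). □

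### 4.2. Choosing the Blocks

*Proof of Theorem 10.* As in the proof of Theorem 7, it suffices to establish bounds of the form (5) for the reporting instance. In each part, we apply Lemma 11 to every cluster and let $Z^*$ be the set of facilities obtained.

*(i)* Choose $i$ to minimize $\rho_i$, and take $v=x$. For any $j\ge i$, inequalities (9) and (10) give
$$\int_0^1d(x(u),z)\,du\le\bar r+\big[\rho_j+2(1-j\epsilon)\rho_i\big]+4\epsilon\rho_i+\xi.$$
Choose $j\ge i$ to minimize the bracket, and call the minimum $E$. For $j<i$, the bracket is at least its value at $j=i$. Thus every block $j$ satisfies $\rho_j\ge\max\{\rho_i,\ E-2(1-u)\rho_i\}$ for all $u\in I_j$. Integrate, using the first bound for $u\le1-s$ and the second for $u>1-s$. By (8),
$$\frac{\bar r}{1-\epsilon}\ge\epsilon\sum_j\rho_j\ge sE+(1-s-s^2)\rho_i.$$
At $s=1/\varphi$ the last term vanishes, so $E\le\varphi\bar r/(1-\epsilon)$. Also $\rho_i\le\bar r/(1-\epsilon)$. Multiplying by $|A|$ and summing over clusters gives (5) with $\lambda=1+\varphi$.

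*(ii)* For $Z\subseteq\Phi_N$, let $g=d(\cdot,Z)$ and $W=\Phi_N$, and define
$$B(Z)=\sum_tg^W_t,\qquad\widehat B(Z)=\sum_t\omega_tg^W_t.$$
The cost of $Z$ on the input is at most $B(Z)$, and $\widehat B(Z)$ can be computed from the stored points.

Call $Z$ *admissible* if $|Z|\le k$ and every facility is within $n^3V/2$ of $Z$. For such $Z$, Lemma 5 gives $|B(Z)-\widehat B(Z)|\le4\epsilon V$. We report an admissible $Z$ minimizing $\widehat B$, together with $f=\widehat B(Z)+5\epsilon V$. By (1) and (2), $f$ bounds the cost of $Z$ on the original stream. It remains to find $Z^*$ for which $B(Z^*)$ is bounded by (5) with $\lambda=94/13$. Such a set has cost $O(n^2V)$ and so is admissible.

Let $v(u)$ be the facility nearest to $c$ just after $x(u)$ is processed. By Lemma 4, $d(v(u),c)\le3(1+\epsilon)r(u)+e(u)$, where $e(u)$ is the error term of $x(u)$. Apply Lemma 11 with $i=j$. For $u\le j\epsilon$, use $v(u)$ as the witness for $x(u)$, which gives the bound $r(u)+d(c,v(u))+d(v(u),z)$. For $u>j\epsilon$, use $z$ itself, which gives $r(u)+3\rho_j+\xi$. With $T_j=\int_{j\epsilon}^1r$, the average of $g^W_t$ over $A$ is at most
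$$(7+6\epsilon)\bar r+\big[(3-2j\epsilon+4\epsilon)\rho_j-6T_j\big]+2\int_0^1e+\xi.$$

Choose $j$ to minimize the bracket, and call the minimum $E$. We show that $E\le(3/13+O(\epsilon))\bar r$, and may assume $E>0$. By (8), every block $j$ has $T_{j-1}-T_j\ge\epsilon(1-\epsilon)\rho_j$, and hence
$$6T_{j-1}+E\ge(6T_j+E)\Big(1+\frac{6\epsilon(1-\epsilon)}{3-2j\epsilon+4\epsilon}\Big).$$
Since $T_0=\bar r$ and $T_{1/\epsilon}=0$, multiplying these inequalities gives
$$6\bar r+E\ge E\exp\Big(\int_0^1\frac{6\,du}{3-2u}-O(\epsilon)\Big)=(27-O(\epsilon))E.$$
This proves the bound on $E$. Summing over clusters gives (5) with $\lambda=7+3/13=94/13$.

*(iii)* Take $v=x$ and $i=j$, where $j$ minimizes $\rho_j$. Let $g=d(\cdot,Z^*)$, which is at most $n^3V$ by (9), and let $W=W_g\cup\Phi_N$.

For $u\le j\epsilon$, Lemma 6 bounds the value of $g^W$ at $x(u)$ by $d(x(u),z)+(2+2\epsilon)r(u)+\eta$. For $u>j\epsilon$, the witness $z$ bounds it by $r(u)+3\rho_j+\xi$. By (10), its average over $A$ is at most
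$$\int_0^{j\epsilon}\big((3+2\epsilon)r+\rho_j\big)+\int_{j\epsilon}^1(r+3\rho_j)+4\epsilon\rho_j+2\xi.$$
By (8), the mean of $r$ on every block is at least $(1-\epsilon)\rho_j$, so this is at most $(4+O(\epsilon))\bar r+2\xi$. Lemma 5 now gives
$$\nu(U,Z^*)\le\sum_t\omega_tg^W_t\le(4+O(\epsilon))\nu(C)+O(\epsilon V).$$
Since $\nu(U,Z)\le\gamma\,\nu(U,Z^*)$, the claim follows from (1) and Theorem 7. □

### 4.3. Matching Lower Bounds

We now run the construction of Section 3.6 with the profiles that make the preceding calculations tight.

**Theorem 12.** *Fix $k$ and $\epsilon\in(0,1)$, and consider an algorithm that stores $S$ points. For large $n$:*

*(i) If $S=o(n)$, some adversary makes it fail to produce a candidate set with ratio $1+\varphi-\epsilon$ with probability $1-o(1)$. This holds even when $\mathcal X$ consists only of the stream, as in [3, Section 4].*

*(ii) If $S=o(\sqrt n)$, some adversary makes it fail to report $f$ with $\mathrm{OPT}_n\le f\le(94/13-\epsilon)\mathrm{OPT}_n$ with probability at least $1/2$.*

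*(iii) If $S=o(n)$, some adversary makes it fail to report $k$ centers of cost at most $(4-\epsilon)\mathrm{OPT}_n$ with probability at least $\epsilon/8-o(1)$.*

*Proof.* *(i)* Run the near adversary with $L=\lceil\sqrt{Sn}\rceil$, $N=n-L$ and
$$r(u)=\max\{1,\ \sqrt5-2(1-u)\}.$$
Then $\underline r_i=1$ for all $i$, and $\bar r=(5-\sqrt5)/2=\sqrt5/\varphi$.

Finish the stream with $L$ more points. One of them, in a uniformly random position, is $c$. The others are decoys. Each decoy is joined to every $p\in M_N$ by an edge of length $d(c,p)$, and its other distances are given by shortest paths. This changes no existing distance.

All $L$ points have the same distances to $M_N$, and any two are at distance $2d(c,M_N)$. The algorithm's view is therefore independent of the position of $c$, so it stores $c$ at the end with probability at most $S/L=o(1)$. By (7), $\mathrm{OPT}_n\le(\bar r+o(1))n$.

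Every other stored point is a poor center. A decoy is at distance at least $r_j+4$ from each $p_j\notin M_N$ with $j\le N$, so it has cost at least $(\bar r+4-o(1))n$. A stored $p_i$ with $i\le N$ is marked, so it has cost at least
$$\big(\bar r+r_i+2(1-i/N)-o(1)\big)n\ge(\bar r+\sqrt5-o(1))n.$$
Finally, $(\bar r+\sqrt5)/\bar r=1+\varphi$.

*(ii)* Take $N=n$, $L=\lceil\sqrt n\rceil$ and $r(u)=(3-2u)^2$, so that $\bar r=13/3$. Against the near adversary, whose center $c$ is not sent, $\mathrm{OPT}_n\le(13/3+o(1))n$. The same $f$ is reported against both adversaries, so it suffices to show that $\mathrm{OPT}_n\ge(94/3-o(1))n$ against the far adversary.

Let $L'=\lceil\sqrt{SLn}\rceil$, so that $SL=o(L')$ and $L'=o(n)$. Call $h$ *persistent* if $p_h\in M_{\min(h+L',n)}$. There are at most $2Sn/L'$ persistent indices. Call $i$ *typical* if no persistent index is within $40L$ of it. All but $o(n)$ indices are typical. We claim that
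$$d^*(p_i,p_j)\ge7r_i+r_j-o(1)\qquad\text{if $i$ is typical and }j>i+40L'.\tag{11}$$

Consider a shortest path from $p_i$ to $p_j$. If it has at least $40$ edges, then its length is at least $80>7r_i+r_j$. Otherwise some edge increases the index by more than $L'$. Let the first such edge start at $p_h$. Then $h$ is persistent, so $|h-i|>40L$, and some preceding edge changes the index by more than $L$.

Every index $\ell$ visited up to and including $h$ is at most $i+40L'$. Since the profile is decreasing and Lipschitz, these indices satisfy $r_\ell\ge\underline r_\ell\ge r_i-o(1)$. The endpoints contribute $r_i+r_j$ to the length of the path. The interior point $p_h$ contributes $2r_h\ge2r_i-o(1)$. Each of the two edges identified above contributes an extra term of at least $2r_i-o(1)$. This proves (11).

For $i>j+L$, we have $d^*(p_i,p_j)\ge\bar d(p_i,p_j)\ge r_i+3r_j-o(1)$. Thus, with $s=j/n$, the cost of the center $p_j$ divided by $n$ is, up to a uniform $o(1)$, at least
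$$\bar r+6\int_0^sr+(3-2s)\,r(s)=\frac{13}3+\big(27-(3-2s)^3\big)+(3-2s)^3=\frac{94}3.$$

*(iii)* Run the near adversary with $N=n$, $L=\lceil\sqrt{Sn}\rceil$ and $r\equiv1$, with one change. Each point is independently declared *bad* with probability $\epsilon/8$. A bad point $p_j$ is marked, and is also placed at distance $4$ from every $p_i$ with $i<j-L$.

Distances between stream points are then $2$ or $4$, and every pair at distance $4$ contains a marked point. The center $c$ is at distance $3$ from marked points and $1$ from the rest, so this is still a metric. With probability $1-o(1)$, we have $\mathrm{OPT}_n\le(1+\epsilon/4+o(1))n$.

The algorithm still sees only $\bar d$, so its reported center is bad with probability $\epsilon/8$. In that case its cost is $(4-o(1))n$. Since $4/(1+\epsilon/4)>4-\epsilon$, the claim follows. □
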